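# Benign Overfitting and Self-Induced Regularization in Locally Linear Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study locally linear embedding (LLE), run without regularization, on samples from a closed manifold corrupted by high-dimensional Gaussian noise. The noise vectors may be as long as the diameter of the manifold, or longer. Unregularized LLE is known to degenerate on clean data, and its weights are known to be sensitive to noise. We prove that, in an explicit range of parameters, the noise repairs the algorithm. The bottom eigenvalues and eigenvectors of the LLE matrix converge, with a rate, to those of an explicit differential operator. For uniform sampling, the output is the Laplace–Beltrami eigenmap. This holds even when the weights overfit so badly that half of them are negative and their $\ell_1$ norm diverges. We also identify the noise dimension at which the limit changes because the same noise selects the neighbors and determines their weights. For surfaces, this effect persists when the dimension is proportional to the sample size. Finally, we show that our lower bound on the noise level cannot be improved beyond logarithmic factors.

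## 1 Introduction

Locally linear embedding (Roweis and Saul, 2000) is one of the standard methods of nonlinear dimension reduction. It writes each data point as an approximate affine combination of its neighbors, and then looks for low-dimensional coordinates that obey the same relations. When the ambient dimension exceeds the number of neighbors, the original algorithm computes these combinations by plain least squares.

Existing theory gives two reasons to distrust this procedure. On clean data it can return a linear projection that ignores the geometry of the manifold. On noisy data its weights are unstable (Goldberg and Ritov, 2008; Lin, 2021). The positive results concern clean data and pointwise limits, and recovering the Laplacian in general requires a tuned ridge penalty (Wu and Wu, 2018). This leaves open whether LLE is consistent on noisy high-dimensional data. We show that it can be, with no ridge penalty and no denoising.

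### 1.1 Problem setting

Let $M$ be a smooth, compact, connected $d$-dimensional submanifold without boundary that affinely spans $\mathbb R^D$. Let $\rho$ be a smooth positive probability density on $M$. We regard $\mathbb R^D$ as the first $D$ coordinates of a space $\mathbb R^{D'}$ whose dimension may grow with $n$. We observe
$$x_i=z_i+\xi_i,\qquad z_i\sim\rho,\quad \xi_i\sim\mathcal N(0,\Sigma),\qquad i=1,\dots,n,$$
where all the $z_i$ and $\xi_i$ are independent.

Let $N_i$ index the $k$ nearest neighbors of $x_i$ among the other *observed* points. The $i$-th row of the weight matrix $W$ is supported on $N_i$ and solves
$$\min_w\Big\|x_i-\sum_{j\in N_i}w_jx_j\Big\|^2\quad\text{subject to}\quad\sum_{j\in N_i}w_j=1. \tag{1}$$
With $\omega_d$ the volume of the unit ball in $\mathbb R^d$, put
$$h:=\Big(\frac{k}{\omega_dn}\Big)^{1/d},\qquad r(z):=h\rho(z)^{-1/d},\qquad L:=h^{-2}(I-W).$$
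A ball of radius $r(z)$ around $z$ contains about $k$ of the clean points.

Let $0=\hat\lambda_0\le\hat\lambda_1\le\cdots$ be the singular values of $L$. Let $f_0,f_1,\dots$ be its right singular vectors, normalized in $\|f\|_n^2:=n^{-1}\sum_if(i)^2$. These are the eigenvectors of $(I-W)^\top(I-W)$, and LLE maps $x_i$ to $(f_1(i),\dots,f_m(i))$.

### 1.2 Assumptions on the noise

We describe the noise by its energy and its effective dimension,
$$\sigma^2:=\operatorname{tr}\Sigma,\qquad p:=\sigma^4/\operatorname{tr}(\Sigma^2).$$
For isotropic noise, $p=D'$. The limit of LLE depends on the quantities
$$t:=\frac{\sigma^2}{kh^2},\qquad s:=\frac{k\sigma^2}{ph^2},\qquad \theta(z):=d\,s\,\rho(z)^{2/d}.$$
Fix any constant $A>1$. We assume:

- **(A1)** $\sigma\ge 1/A$ and $\|\Sigma\|\le A\sigma^2/p$.
- **(A2)** $\max_M\theta\le1-1/A$.

The first assumption says that the noise does not vanish and has no dominant direction. The second is a lower bound on $p$ of order $k\sigma^2/h^2$.

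### 1.3 First result: noise regularizes the embedding

A clean neighborhood has variance of order $h^2$ along $M$ and at most of order $h^4$ across it. Least squares fits both kinds of direction, and fitting the second kind is what produces linear projections. Noise acts as a ridge penalty of size $\sigma^2/k$. When
$$h^4\ll\sigma^2/k\ll h^2,$$
this penalty suppresses the normal directions and leaves the tangent directions alone.

Up to logarithmic factors in these conditions, we prove that $L$ then converges spectrally to a weighted Laplace–Beltrami operator. We also find the limit when $\sigma^2/k\gtrsim h^2$. When $\sigma^2/k\ll h^4$ and $p$ is large, we show that the bottom of the spectrum collapses.

### 1.4 Second result: benign overfitting

The ridge analogy describes only part of the solution. The target $x_i$ in (1) is itself noisy, and the weights fit its noise using the noise of the neighbors. This adds a term of order $p^{-1/2}$ to each weight, whose clean value is about $1/k$. For $p\ll k^2$, the added term dominates. Our theorem covers this regime, in which $W$ is far from every stochastic matrix row by row.

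Overfitting is harmless when $s\to0$. When $s$ is a positive constant, it has a precise effect: the squared radius $r^2$ in the limiting operator becomes $r^2+2k\sigma^2/p$.

### 1.5 Related work

The closest earlier work is by Wu and Wu (2018). They derive pointwise limits of LLE on clean data and show how these depend on the ridge penalty, including the role of the scales $h^2$ and $h^4$. Ting and Jordan (2018), Wu and Wu (2023) and Lyons (2025) study limiting operators and boundary effects, also on clean data. Goldberg and Ritov (2008) point out the sensitivity of the weights and modify the algorithm. Lin (2021) recommends regularizing in every dimension. To our knowledge, no earlier result proves convergence of the LLE embedding under non-vanishing noise.

Robustness to high-dimensional noise is known for kernel matrices and graph Laplacians (El Karoui, 2010; El Karoui and Wu, 2016; Ding and Wu, 2023; Cheng and Landa, 2024). Those methods start from a fixed function of the pairwise distances. LLE instead solves a least squares problem at each point, which is the source of both effects above.

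Several ingredients of our proof have precedents. The connection between input noise and ridge penalties goes back at least to Bishop (1995); see also Kobak et al. (2020). We separate a few coordinates from a tail whose Gram matrix is nearly scalar, as in Bartlett et al. (2020) and Tsigler and Bartlett (2023). Tsigler et al. (2025) analyze the projection of the origin onto a shifted affine span, and split it into a noise term and a ridge-filtered signal. Proposition 1 below is a decomposition of that kind. Interpolating graph functions by local averages is standard (Burago et al., 2014; Calder and García Trillos, 2022). Our separation of low and high frequencies is a two-grid argument (Hackbusch, 1985).

### 1.6 Structure of the paper

Section 2 describes the weights geometrically. Section 3 states the results, Section 4 outlines the proof, and Section 5 lists what remains open. The appendices contain the full proofs.

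### 1.7 Additional notation

Constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $M,\rho,A$ and, where one appears, the eigenvalue index $m$. We take $n\ge3$ and write $\ell:=\log n$.

The geodesic distance between $z_i$ and $z_j$ is $d_{ij}$, and $B(z,\varrho)$ is a geodesic ball. We abbreviate $r_i:=r(z_i)$ and $\theta_i:=\theta(z_i)$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\rho)$, and $Ru:=(u(z_i))_{i\le n}$. We measure smoothness at scale $h$ by
$$[u]_z:=\sum_{j=0}^{d+2}h^j\sup_{B(z,2C_0h)}|\nabla^ju|,\qquad [u]_{z,l}:=\sum_{j=0}^l[\nabla^ju]_z,\qquad \|u\|_{l,h}:=\sum_{j=0}^{2d+2}h^j\|u\|_{H^{l+j}}.$$
Here $C_0:=3\max\rho^{-1/d}$. We also put $c_0:=\min\rho^{-1/d}$.

## 2 Geometric picture for the weights

### 2.1 Weights on a given neighborhood

Split $\xi_j=(\nu_j,\eta_j)$ into its first $D$ coordinates and the rest, and let $y_j:=z_j+\nu_j$. Define
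$$g_{ij}:=\sigma^{-2}\big(\langle\eta_i,\eta_j\rangle-\mathbb E\langle\eta_i,\eta_j\rangle\big).$$
These variables are of order $p^{-1/2}$.

Fix $i$. Problem (1) projects the origin onto the affine span of the vectors $x_j-x_i$, all of which share the shift $-\xi_i$. Let $Y$ have rows $y_j-y_i$ for $j\in N_i$, and let $\Pi:=I-k^{-1}\mathbf 1\mathbf 1^\top$. Put
$$H:=\sigma^{-2}(\langle\eta_j,\eta_l\rangle)_{j,l\in N_i}-I,\qquad \hat\theta_i:=\sum_{j\in N_i}g_{ij},\qquad w^0_j:=\frac{1-\hat\theta_i}{k}+g_{ij}.$$

**Proposition 1.** *If $\|H\|<1$, then (1) has a unique solution $w$. With $q:=Y^\top w$,*
$$w=w^0-\sigma^{-2}\Pi Yq-\Pi Hw. \tag{2}$$

*Proof.* On the constraint set, the objective equals
$$|Y^\top w|^2+\sigma^2\Big(w^\top(I+H)w-2\sum_jg_{ij}w_j\Big)+\|\eta_i\|^2, \tag{3}$$
which is strictly convex. At the minimizer, $\Pi$ annihilates the gradient. Since $\Pi w=w-\mathbf 1/k$, this gives (2). ∎

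Put $\tau:=\sigma^2/k=th^2$. If $H$ were zero, (2) would give
$$q=\tau\big(\tau I+k^{-1}Y^\top\Pi Y\big)^{-1}Y^\top w^0.$$
This is a ridge residual with penalty $\tau$. The term $g_{ij}$ in $w_j^0$ is the part of the weight that fits the noise of $x_i$.

### 2.2 The choice of neighbors

Up to a term that does not depend on $j$,
$$\|x_j-x_i\|^2=|y_j-y_i|^2+T_{ij},\qquad T_{ij}:=\sigma^2(g_{jj}-2g_{ij}). \tag{4}$$
A point near the edge of the neighborhood is therefore more likely to be selected when $g_{ij}>0$. The same variable then increases its weight. So the terms $g_{ij}$ cancel in the interior of the neighborhood, but add up on its boundary.

We will show that their total mass is close to $\theta_i$. When tested against smooth functions, the $i$-th row of $W$ behaves like $\mu_{z_i}$, where
$$\mu_z:=(1-\theta(z))\,\mathrm{Unif}\{|v|\le r(z)\}+\theta(z)\,\mathrm{Unif}\{|v|=r(z)\}.$$
This is a measure on $T_zM$, which we transfer to $M$ by $\exp_z$. Its covariance is
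$$\Big(\frac{(1-\theta)r^2}{d+2}+\frac{\theta r^2}{d}\Big)I=\frac{r^2+2sh^2}{d+2}\,I. \tag{5}$$

## 3 Main results

Define
$$a:=\frac{\rho^{-2/d}+2s}{2(d+2)},\qquad \beta:=\frac{(d+2)t}{(d+2)t+\rho^{-2/d}},\qquad \mathcal L_{s,t}u:=-a\big(\Delta u+2\beta\,\nabla\log\rho\cdot\nabla u\big).$$
We write $\mathcal L$ for $\mathcal L_{s,t}$. Let $0=\lambda_0<\lambda_1\le\cdots$ be its singular values on $L^2(\rho)$, with orthonormal right singular functions $u_0,u_1,\dots$ The error is governed by
$$\delta:=(\log n)^2\Big(h+\frac1{h\sqrt k}+\frac{h^2\sqrt k}{\sigma}+\frac{\sigma^2}{h^2\sqrt p}\Big).$$
The first two terms are the usual sampling errors. The third is small when the induced penalty exceeds $h^4$. The fourth is small when the fluctuations $T_{ij}$ are below $h^2$.

### 3.1 Convergence of the embedding

**Theorem 2 (Main result).** *For each $m\ge1$ there are constants $c,C$ such that the following holds. Assume (A1), (A2) and $\delta\le c$. With probability at least $1-1/n$, the weights are unique and*
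$$|\hat\lambda_m-\lambda_m|\le C\sqrt\delta .$$
*On the same event, for every $\Gamma\in(0,1]$ there is $u\in\operatorname{span}\{u_j:|\lambda_j-\lambda_m|<\Gamma\}$ with*
$$\|f_m-Ru\|_n\le C\sqrt\delta/\Gamma .$$

For uniform $\rho$, the operator $\mathcal L$ is a constant multiple of $-\Delta$. LLE then recovers Laplace–Beltrami eigenfunctions, evaluated at the unobserved clean points. The theorem allows arbitrarily large $\sigma$, provided $p$ is large enough.

### 3.2 Regimes of the limit

The operator $\mathcal L_{0,0}$ is the Laplacian limit that Wu and Wu (2018) obtain pointwise with a tuned penalty, multiplied by $\rho^{-2/d}$ to account for the varying radius. A positive $t$ adds a drift along the density gradient. A positive $s$ increases the diffusion coefficient. By the min–max principle,
$$\lambda_m(\mathcal L_{s,0})\ge\big(1+2s\min\rho^{2/d}\big)\,\lambda_m(\mathcal L_{0,0}).$$
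Thus $p\asymp k\sigma^2/h^2$ is exactly the scale at which overfitting starts to change the spectrum.

**Corollary 3 (Proportional dimension).** *Let $\Sigma=(\sigma^2/p)I_p$ with $\sigma>0$ fixed and $n/p\to\gamma\in(0,\infty)$. Let $k=\lfloor n^\alpha\rfloor$, where $2/(d+2)<\alpha<4/(d+4)$. The conclusions of Theorem 2 hold, with $o(1)$ in place of $\sqrt\delta$, for the following fixed operator:*

1. *$\mathcal L_{0,0}$, if $d\ge3$;*
2. *$\mathcal L_{\pi\sigma^2\gamma,\,0}=-\frac18(\rho^{-1}+2\pi\sigma^2\gamma)\Delta$, if $d=2$ and $2\pi\sigma^2\gamma\max\rho<1$.*

### 3.3 Benign overfitting

**Proposition 4.** *Assume (A1), (A2), $\delta\to0$ and $k^2/p\to\infty$. For each fixed $i$, in probability,*
$$\frac{\sqrt p}{k}\sum_j|W_{ij}|\to\sqrt{2/\pi},\qquad \frac1k\#\{j:W_{ij}<0\}\to\frac12 .$$

These assumptions hold throughout case 2 of Corollary 3. For a uniformly sampled surface, the weights then look like pure noise, yet the embedding converges to the Laplace–Beltrami eigenmap.

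### 3.4 Too little noise

**Proposition 5.** *Assume (A1), $h\to0$, $\sigma^2/(kh^4)\to0$ and $\sigma^2k\log n/(ph^4)\to0$. Then $\hat\lambda_D\to0$ in probability. Moreover, $\|Lf\|_n=o(1)\|f\|_n$ in probability, uniformly over affine functions $f$ of the first $D$ coordinates of the data.*

Since $\lambda_1\ge c$, the conclusion of Theorem 2 fails here, however large $p$ is. The requirement $\sigma^2\gg kh^4$ is therefore sharp up to logarithmic factors.

## 4 Proof outline

We first establish three properties of the sample and the weights.

**Proposition 6.** *Under the assumptions of Theorem 2, the following hold with probability at least $1-1/n$, simultaneously for all smooth $u,\psi$.*

- **(P1)** $|\langle Ru,R\psi\rangle_n-\langle u,\psi\rangle|\lesssim\delta\|u\|_{0,h}\|\psi\|_{0,h}$.
- **(P2)** $\|LRu-R\mathcal Lu\|_n\lesssim\delta\|u\|_{2,h}+h^2\|u\|_{4,h}$.
- **(P3)** *$W=P+E$, where $\|E\|\lesssim\delta$ and $P$ is entrywise nonnegative with all row and column sums $1+O(\delta)$. Also, $P_{ij}=0$ if $d_{ij}>C_0h$, and $P_{ij}\ge1/(Ak)$ if $i\ne j$ and $d_{ij}\le c_0h$.*

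The main difficulty is that $N_i$ depends on the noise being fitted. For (P2), we integrate over the position of a neighbor before integrating over its noise. This turns the selection rule into a smooth function.

For (P3), we compare the selection rule with the one obtained by deleting $g_{ij}$ from (4). The difference contributes a *nonnegative* matrix, which we put into $P$. The remaining noise term can have rows of large $\ell_1$ norm, but its operator norm is small.

The bound on $E$ does not by itself control the spectrum. The relevant singular values of $I-W$ are of order $h^2$, which is much smaller than $\delta$. Appendix E combines (P2) at low frequencies with (P3) at high frequencies. It shows that every $f$ with $\|f\|_n+\|Lf\|_n\lesssim1$ lies within $O(h^2)$ of a function that is bounded in $H^2$. A duality argument then gives Theorem 2.

## 5 Conclusions and further directions

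High-dimensional noise supplies the regularization that LLE needs, and the overfitting that accompanies it has a computable effect on the limit.

We have not treated manifolds with boundary or non-Gaussian noise, and we do not claim that the rate $\sqrt\delta$ is optimal. The range $\max\theta\ge1$ also remains open. For large $\theta$, the Fourier transform of $\mu_z$ equals one at a nonzero frequency. This suggests that oscillating eigenvectors may enter the embedding, but we have not proved it.

## References

- P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- C. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 1995.
- D. Burago, S. Ivanov and Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectral Theory*, 2014.
- J. Calder and N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.*, 2022.
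- X. Cheng and B. Landa. Bi-stochastically normalized graph Laplacian: convergence to manifold Laplacian and robustness to outlier noise. *Information and Inference*, 2024.
- X. Ding and H.-T. Wu. Impact of signal-to-noise ratio and bandwidth on graph Laplacian spectrum from high-dimensional noisy point cloud. *IEEE Trans. Inf. Theory*, 2023.
- N. El Karoui. On information plus noise kernel random matrices. *Ann. Statist.*, 2010.
- N. El Karoui and H.-T. Wu. Graph connection Laplacian methods can be made robust to noise. *Ann. Statist.*, 2016.
- Y. Goldberg and Y. Ritov. LLE with low-dimensional neighborhood representation. arXiv:0808.0780, 2008.
- W. Hackbusch. *Multi-Grid Methods and Applications*. Springer, 1985.
- D. Kobak, J. Lomond and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 2020.
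- L. Lin. Avoiding unwanted results in locally linear embedding: a new understanding of regularization. arXiv:2108.12680, 2021.
- A. Lyons. Towards spectral convergence of locally linear embedding on manifolds with boundary. arXiv:2501.09572, 2025.
- S. Roweis and L. Saul. Nonlinear dimensionality reduction by locally linear embedding. *Science*, 2000.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- D. Ting and M. Jordan. On nonlinear dimensionality reduction, linear smoothing and autoencoding. arXiv:1803.02432, 2018.
- A. Tsigler and P. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.
- A. Tsigler, L. Chamon, S. Frei and P. Bartlett. Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv preprint, 2025.
- H.-T. Wu and N. Wu. Think globally, fit locally under the manifold setup: asymptotic analysis of locally linear embedding. *Ann. Statist.*, 2018.
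- H.-T. Wu and N. Wu. When locally linear embedding hits boundary. *JMLR*, 2023.

## Appendix A. Relations and general probabilistic results

Unless stated otherwise, we assume (A1), (A2) and that $\delta$ is sufficiently small. This forces $n$ to be large. Put
$$\varepsilon:=\sqrt{\ell/k}+h^2,\qquad \kappa:=k\sqrt{\ell/p},\qquad \zeta:=\frac{\sigma^2}{h^2}\sqrt{\ell/p},\qquad \chi:=(1+\kappa)\sqrt{k\ell/p}.$$

**Lemma 7 (Relations between the error terms).** *We have*
$$\ell\varepsilon\le\delta h,\qquad \sigma\sqrt{\ell/p}\lesssim\varepsilon h,\qquad \kappa\zeta\lesssim\ell,\qquad \ell\zeta\le\delta,\qquad h^4/\tau\le\delta^2,$$
$$\kappa\varepsilon+\chi\lesssim\delta,\qquad \min(1,t)(\kappa\varepsilon+\chi)\lesssim\delta h .$$

*Proof.* By (A2), $s\lesssim1$, so $\sqrt{k/p}=h\sqrt s/\sigma\lesssim h/\sigma$. Together with $\kappa\zeta=s\ell$ and the definition of $\delta$, this gives the first line. It also gives
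$$\kappa\varepsilon+\chi\lesssim\frac{\ell h}{\sigma}+\frac{\ell h^3\sqrt k}{\sigma}+\frac{\ell h^2\sqrt k}{\sigma^2}.$$
Each term is $O(\delta)$ because $\sigma\gtrsim1$, and the middle term is at most $\delta h$. Multiplying the first term by $\sqrt t$, or the third by $t$, gives $\ell/\sqrt k\le\delta h$. ∎

The remaining lemmas of this appendix need only (A1) and that $h,\varepsilon,\zeta$ and $k\ell/p$ are small.

Fix a maximal $c_0h/8$-separated set $\{o_\alpha\}\subset M$. Fix also a smooth nonnegative partition of unity $\{\varphi_\alpha\}$, with $\varphi_\alpha$ supported in $B_\alpha:=B(o_\alpha,c_0h/4)$ and $|\nabla^j\varphi_\alpha|\le C_jh^{-j}$.

**Lemma 8 (Uniform local concentration).** *Fix $z\in M$. Let $(z_j,U_j)$ be at most $n$ i.i.d. pairs with $z_j\sim\rho$ and $|U_j|\le\mathbf 1\{z_j\in B(z,C_0h)\}$. With probability at least $1-n^{-10}$, for all smooth $\phi$,*
$$\Big|\sum_j\big(U_j\phi(z_j)-\mathbb E\,U_j\phi(z_j)\big)\Big|\lesssim\sqrt{k\ell}\,[\phi]_z .$$

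*Proof.* Use normal coordinates at $z$, rescaled by $h$. Multiply $\phi$ by a fixed cutoff that equals one on $B(z,C_0h)$ and vanishes outside $B(z,2C_0h)$. Expand the product in a Fourier series on a fixed cube. Since $d+2$ derivatives are controlled, the coefficients satisfy $\sum_{\omega\in\mathbb Z^d}(1+|\omega|)|c_\omega|\lesssim[\phi]_z$.

For a single Fourier mode, the summands are bounded and their variances sum to $O(k)$. Bernstein's inequality and a union bound give deviation $O(\sqrt{k\ell})$ for all $|\omega|\le n$. For $|\omega|>n$, the deviation is at most $2n\le2|\omega|$. Summing over $\omega$ proves the claim. ∎

**Lemma 9 (Randomness in positions).** *With probability at least $1-n^{-2}$:*

1. *For $z\in\{z_i\}\cup\{o_\alpha\}$ and $\varrho\le2C_0h$, the ball $B(z,\varrho)$ contains $k(\varrho/r(z))^d+O(\varepsilon k)$ sample points.*
2. *For $l\le4$ and all smooth $u$, we have $n^{-1}\sum_i[u]_{z_i,l}^2\lesssim\|u\|_{l,h}^2$.*
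3. *(P1) holds with $\varepsilon$ in place of $\delta$.*

*Proof.* The ball has probability $(k/n)(\varrho/r(z))^d(1+O(h^2))$. Part 1 follows from Bernstein's inequality on a grid of radii with spacing $\varepsilon h$, and monotonicity. In particular, every ball of radius $O(h)$ contains $O(k)$ sample points.

The rescaled Sobolev inequality gives
$$\sup_{B(z,2C_0h)}|u|^2\lesssim h^{-d}\sum_{j\le d}h^{2j}\int_{B(z,4C_0h)}|\nabla^ju|^2 .$$
Apply it to the derivatives of $u$ and sum over $z=z_i$. Since $k\asymp nh^d$, this gives part 2. Summing over the net instead gives $h^d\sum_\alpha[u]_{o_\alpha}^2\lesssim\|u\|_{0,h}^2$.

For part 3, apply Lemma 8 at each $o_\alpha$, with $U_j=\varphi_\alpha(z_j)$ and $\phi=u\psi$. The total error is at most $Cn^{-1}\sqrt{k\ell}\sum_\alpha[u]_{o_\alpha}[\psi]_{o_\alpha}$. Cauchy–Schwarz finishes the proof. ∎

Define the matrix
$$F_{ij}:=g_{ij}\mathbf 1\{i\ne j,\ d_{ij}^2+\sigma^2g_{jj}\le r_i^2\}.$$

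**Lemma 10 (Randomness in the noise).** *Let $C_1$ be a sufficiently large constant. On the event of Lemma 9, outside an event of probability $n^{-2}$:*

1. *$|g_{ij}|\le C_1\sqrt{\ell/p}$ and $|\nu_j|\le C_1\sigma\sqrt{\ell/p}$ for all $i,j$.*
2. *For $j\ne i$, we have $\mathbb E[g_{ij}^2\mid\eta_i]=p^{-1}(1+O(\sqrt{\ell/p}))$ and $|\mathbb E[g_{ij}\nu_j\mid\eta_i]|\lesssim\sigma\sqrt\ell\,p^{-3/2}$.*
3. *For every $i$ and $S\subset\{j:d_{ij}\le C_0h\}$, we have $\|\sigma^{-2}(\langle\eta_j,\eta_l\rangle)_{j,l\in S}-I\|\lesssim\sqrt{k\ell/p}$.*
4. *$\|F\|\lesssim\sqrt{k\ell/p}$.*

*Proof.* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a standard Gaussian vector $Z$ and a fixed matrix $Q$, it states that
$$|Z^\top QZ-\operatorname{tr}Q|\lesssim\sqrt x\,\|Q\|_F+x\|Q\|$$
with probability at least $1-2e^{-x}$.

Let $\Sigma_\eta$ be the covariance of $\eta_i$. By (A1),
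$$\operatorname{tr}\Sigma_\eta=\sigma^2(1+O(1/p)),\qquad \operatorname{tr}\Sigma_\eta^2=\sigma^4p^{-1}(1+O(1/p)).$$
Take $Q=\sigma^{-2}G\otimes\Sigma_\eta$ for a fixed $G$ with $\|G\|_F\le1$. With probability at least $1-2e^{-x}$,
$$\Big|\sum_{i,j}G_{ij}g_{ij}\Big|\lesssim\sqrt{x/p}+x/p. \tag{6}$$
Part 1 follows from (6) with $x\asymp\ell$, and a Gaussian tail bound for $\nu_j$.

The expectations in part 2 equal $\sigma^{-4}\eta_i^\top\Sigma_\eta\eta_i$ and $\sigma^{-2}\Sigma_{\nu\eta}\eta_i$, where $\Sigma_{\nu\eta}$ is the off-diagonal block of $\Sigma$. For the first, use Hanson–Wright with $\|\Sigma_\eta^2\|_F\lesssim\sigma^4p^{-3/2}$. The second is a Gaussian vector in $\mathbb R^D$ whose covariance has norm at most $\sigma^{-4}\|\Sigma\|^3$.

For parts 3 and 4, condition on the positions. Let $S_\alpha$ index the $O(k)$ sample points in $B(o_\alpha,2C_0h)$. These sets have bounded overlap, and each $\{j:d_{ij}\le C_0h\}$ lies in one of them. Apply (6) with $G=ee'^\top$ and $x=Ck\ell$, where $e,e'$ range over a $1/4$-net of the unit sphere of $\mathbb R^{S_\alpha}$. This proves part 3.

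The zero–one pattern of column $j$ of $F$ has the form $\{i\ne j:d_{ij}^2-r_i^2\le b\}$ for some real $b$. Given the positions, there are at most $n$ such sets. So the block of $F$ on $S_\alpha$ has one of at most $e^{Ck\ell}$ patterns $J$. Apply (6) to $G_{ij}=e_ie'_jJ_{ij}$, and include all the patterns in the union bound. Each block then has norm $O(\sqrt{k\ell/p})$. By part 1, $F_{ij}=0$ when $d_{ij}>C_0h$, so bounded overlap gives part 4. ∎

From now on we work on these events. In particular, $|T_{ij}|\lesssim\zeta h^2$ and $|\nu_j|\lesssim\varepsilon h$.

## Appendix B. Randomness in the neighborhoods

For fixed $i$, write $v_j:=\exp_{z_i}^{-1}(z_j)$ and $[\phi]:=[\phi]_{z_i}$. The functions $a,\beta$ and $\nabla\log\rho$ are evaluated at $z_i$.

**Lemma 11.** *Outside a further event of probability $n^{-2}$, the following hold for every $i$.*

1. *Every $j\in N_i$ has $d_{ij}\le2r_i$. For $j\ne i$, the conditions $j\in N_i$ and $d_{ij}^2+T_{ij}\le r_i^2$ are equivalent unless $|d_{ij}^2+T_{ij}-r_i^2|\lesssim(\varepsilon+\zeta^2)h^2$.*
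2. *We have $\hat\theta_i=\theta_i+O(\delta)$. For every smooth $\phi$, the average $k^{-1}\sum_{j\in N_i}\phi(z_j)$ is within $O(\delta[\phi])$ of the mean of $\phi\circ\exp_{z_i}$ on $\{|v|\le r_i\}$, and*
$$\sum_jw_j^0\phi(z_j)=\int\phi\,d\mu_{z_i}+O(\delta[\phi]).$$
3. *We have $\sum_jw_j^0v_j=2h^2a\nabla\log\rho+O(\delta h^2+\kappa\varepsilon h)$ and $\sum_jw_j^0\nu_j=O(\delta h^2)$.*

*Proof.* **Step 1: fixed thresholds.** Condition on $(z_i,\xi_i)$, with $\eta_i$ as in Lemma 10(2). For $b\in[r_i^2/4,4r_i^2]$, put
$$N(b):=\{j\ne i:d_{ij}^2+T_{ij}\le b\},\qquad \Psi_\phi(b):=\frac nk\int_{B(z_i,\sqrt b)}\phi\rho .$$
In normal coordinates,
$$\Psi_\phi(b)=\frac1{\omega_dr_i^d}\int_{|v|^2\le b}\phi(\exp_{z_i}v)\,\varpi(v)\,dv,\qquad \varpi(v)=1+\nabla\log\rho\cdot v+O(|v|^2), \tag{7}$$
where $\varpi$ is smooth. Let $\|\Psi\|_*:=\max_{l\le2}h^{2l}\sup|\Psi^{(l)}|$. Substituting $v=\sqrt b\,v'$ in (7) shows that $\|\Psi_\phi\|_*\lesssim[\phi]$.

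Write $g,T,\nu$ for $g_{ij},T_{ij},\nu_j$. Let $\mathbb E'$ denote expectation over $\xi_j$, multiplied by the indicator that $g_{ij},g_{jj},\nu_j$ obey the bounds of Lemma 10(1). For large $C_1$, this indicator vanishes with probability at most $n^{-20}$.

Apply Lemma 8 to the truncated summands, using the independence of $z_j$ and $\xi_j$. Simultaneously for all $b$ in a grid of spacing $\varepsilon h^2$ in $[r_i^2/2,2r_i^2]$, we obtain
$$\begin{aligned}
k^{-1}\sum_{j\in N(b)}\phi(z_j)&=\mathbb E'\,\Psi_\phi(b-T)+O(\varepsilon[\phi]),\\
\sum_{j\in N(b)}g_{ij}\phi(z_j)&=k\,\mathbb E'[g\Psi_\phi(b-T)]+O(\kappa\varepsilon[\phi]),\\
\sum_{j\in N(b)}g_{ij}\nu_j&=k\,\mathbb E'[g\nu\Psi_1(b-T)]+O(\kappa\varepsilon^2h).
\end{aligned} \tag{8}$$
The union bound over $i$ and the grid costs probability at most $n^{-2}$.

**Step 2: the expectations.** Without truncation, $\mathbb ET=\mathbb Eg=0$. Also $\mathbb E[g_{ij}g_{jj}]=0$, by the symmetry $\eta_j\mapsto-\eta_j$. We control the truncation by Cauchy–Schwarz and use Lemma 10(2). This gives
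$$\mathbb E'T=O(n^{-10}h^2),\qquad \mathbb E'g=O(n^{-10}),$$
$$\mathbb E'[gT]=-\frac{2\sigma^2}{p}(1+O(\delta)),\qquad k|\mathbb E'[g\nu]|\lesssim\varepsilon h .$$
Expand $\Psi(b-T)$ to first order in $T$, with remainder $O(\zeta^2\|\Psi\|_*)$. Since $k\sigma^2/p=sh^2$ and $\kappa\zeta^2\lesssim\delta$,
$$\begin{aligned}
\mathbb E'\,\Psi(b-T)&=\Psi(b)+O\big((\zeta^2+n^{-10})\|\Psi\|_*\big),\\
k\,\mathbb E'[g\Psi(b-T)]&=2sh^2\Psi'(b)+O(\delta\|\Psi\|_*).
\end{aligned} \tag{9}$$
Similarly, $\Psi_1(b-T)=\Psi_1(b)+O(\zeta)$. Hence the last sum in (8) is $O((1+\kappa\zeta)\varepsilon h)=O(\delta h^2)$.

**Step 3: the actual threshold.** For $d_{ij}\le2r_i$, the score on the right of (4) equals $d_{ij}^2+T_{ij}+O(\varepsilon h^2)$. For $d_{ij}>2r_i$, it exceeds $3r_i^2$, because $M$ is compact and embedded. By Lemma 9(1), the $k$-th smallest score lies in $[0.6r_i^2,1.5r_i^2]$. If $b_i$ is the nearest grid point, then
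$$N(b_i-C\varepsilon h^2)\subset N_i\subset N(b_i+C\varepsilon h^2).$$
The function $b\mapsto\mathbb E'\Psi_1(b-T)$ is $O(h^{-2})$-Lipschitz. So the first line of (8) shows that $N_i$ and $N(b_i)$ differ in $O(\varepsilon k)$ indices. Consequently, (8) holds at $b=b_i$ with $N_i$ in place of $N(b_i)$.

Take $\phi=1$. Then $|N_i|=k$ and (9) give $(b_i/r_i^2)^{d/2}=1+O(\varepsilon+\zeta^2)$. This proves part 1.

**Step 4: the averages.** Replacing $b_i$ by $r_i^2$ on the right of (9) costs $O(\delta\|\Psi\|_*)$. Since $2sh^2\Psi_1'(r_i^2)=\theta_i+O(h)$, we get $\hat\theta_i=\theta_i+O(\delta)$. It follows that
$$\sum_jw_j^0\phi(z_j)=(1-\theta_i)\Psi_\phi(r_i^2)+2sh^2\Psi_\phi'(r_i^2)+O\big(\delta\|\Psi_\phi\|_*+(1+\kappa)\varepsilon[\phi]\big). \tag{10}$$
By (7), the main term is $\int\phi\varpi\,d\mu_{z_i}$. Since $\varpi=1+O(h)$, part 2 follows from (10) and the first lines of (8) and (9).

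Finally, take $\phi=v$, so that $[\phi]\lesssim h$. The constant term of $\varpi$ integrates to zero in (7), which gives $\|\Psi_\phi\|_*\lesssim h^2$. By (5), the main term of (10) is $2h^2a\nabla\log\rho+O(h^3)$. This proves the first claim of part 3. The second follows from Step 2 and $|\nu_j|\lesssim\varepsilon h$. ∎

## Appendix C. Bounds on the weights

**Lemma 12.** *For each $i$, the solution $w$ of (1) is unique and satisfies*
$$\|w-w^0\|_2\lesssim\delta/\sqrt k,\qquad \sum_jw_jv_j=2h^2a\beta\,\nabla\log\rho+O(\delta h^2).$$

*Proof.* Lemma 10(3) gives $\|H\|\lesssim\sqrt{k\ell/p}$, so Proposition 1 applies. Put
$$e:=w-w^0,\qquad e':=-\Pi Hw,\qquad X:=1+\sqrt k\,\|e\|_2.$$
Since $\sqrt k\|w^0\|_2\lesssim1+\kappa$, we have $\sqrt k\|e'\|_2\lesssim\chi X$.

Use the subscripts $\parallel$ and $\perp$ for components tangent and normal to $M$ at $z_i$. The rows of $Y_\parallel$ are $v_j+O(\varepsilon h)$, and those of $Y_\perp$ are $O(h^2)$. By Lemma 11(2),
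$$Q:=k^{-1}Y_\parallel^\top\Pi Y_\parallel=\frac{r_i^2}{d+2}\big(I+O(\delta)\big).$$
Therefore $\tau(\tau I+Q)^{-1}=\beta(I+O(\delta))$, where $\beta\lesssim\min(1,t)$.

Let $q^0:=Y^\top w^0$. The function $\exp_{z_i}(v)-z_i-v$ has a normal part with $[\cdot]\lesssim h^2$ and a tangent part with $[\cdot]\lesssim h^3$. Parts 2 and 3 of Lemma 11 therefore give
$$q^0_\perp=O(h^2),\qquad q^0_\parallel=\sum_jw_j^0v_j+O(\delta h^2). \tag{11}$$
Since $q=q^0+Y^\top e$, it follows that $|q_\perp|\lesssim h^2X$.

Multiplying (2) by $\tau Y_\parallel^\top$ gives
$$(\tau I+Q)q_\parallel=\tau\big(q^0_\parallel+Y_\parallel^\top e'\big)-k^{-1}Y_\parallel^\top\Pi Y_\perp q_\perp .$$
The last term is $O(h^5X)$. By (11) and Lemma 11(3),
$$q_\parallel=2h^2a\beta\,\nabla\log\rho+O\big(\beta\delta h^2+\beta h(\kappa\varepsilon+\chi X)+h^3X\big). \tag{12}$$
In particular, $|q_\parallel|\lesssim(t\delta h+h^3)X$. Returning to (2) and using Lemma 7,
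$$X-1\lesssim\tau^{-1}\big(h|q_\parallel|+h^2|q_\perp|\big)+\chi X\lesssim(\delta+h^4/\tau)X\lesssim\delta X .$$
Thus $X-1\lesssim\delta$, which is the first bound.

By Lemma 7, the error in (12) is now $O(\delta h^2)$. By (11) and the bound on $e$, we have $q_\parallel-\sum_jw_jv_j=O(\delta h^2)$. This gives the second bound. ∎

## Appendix D. Proof of Proposition 6

Property (P1) is Lemma 9(3).

**Proof of (P2).** Write $u(\exp_{z_i}v)=u(z_i)+\nabla u(z_i)\cdot v+\phi(v)$. Then $[\phi]\lesssim h^2[u]_{z_i,2}$. The measure $\mu_{z_i}$ is symmetric, so its third moments vanish. Taylor's formula and (5) give
$$\int\phi\,d\mu_{z_i}=h^2a\,\Delta u(z_i)+O(h^4[u]_{z_i,4}).$$
Apply the second bound of Lemma 12 to the linear term. Apply Lemma 11(2) to $\phi$, together with $\|w-w^0\|_1\lesssim\delta$. We obtain
$$|(LRu)(i)-\mathcal Lu(z_i)|\lesssim\delta[u]_{z_i,2}+h^2[u]_{z_i,4}.$$
Lemma 9(2) now gives (P2).

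**Proof of (P3).** Let $W^0$ be the matrix with rows $w^0$. Each index belongs to $O(k)$ neighborhoods. Lemma 12 and Cauchy–Schwarz therefore give $\|W-W^0\|\lesssim\delta$.

Put $\Theta_{ij}:=d_{ij}^2-r_i^2$. For $i\ne j$, define
$$P^{\rm b}_{ij}:=\frac{1-\theta_i}{k}\mathbf 1\{\Theta_{ij}\le0\},$$
$$P^{\rm s}_{ij}:=g_{ij}\Big(\mathbf 1\{\Theta_{ij}+\sigma^2g_{jj}\le2\sigma^2g_{ij}\}-\mathbf 1\{\Theta_{ij}+\sigma^2g_{jj}\le0\}\Big).$$
Let $P:=P^{\rm b}+P^{\rm s}$, with zero diagonal. The difference of indicators is either zero or has the sign of $g_{ij}$, so $P^{\rm s}_{ij}\ge0$. The lower bound on $P_{ij}$ follows from (A2). The support condition follows from Lemma 10(1).

To compute a row or column sum, freeze the position and noise of the corresponding point. Write $r,\theta$ for the values at that point. As a function of the other point, $\Theta$ is independent of the noise. Along each geodesic ray from the frozen point, at distance $\varrho\le C_0h$,
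$$\Theta=\varrho^2-r^2+O(h^3),\qquad \partial_\varrho\Theta=2\varrho+O(h^2).$$
In polar coordinates, this shows that on $[-C\delta h^2,C\delta h^2]$ the variable $\Theta$ has density
$$\frac kn\cdot\frac d{2r^2}\,(1+O(\delta)). \tag{13}$$

Truncate $g_{ij}$ and $g_{jj}$ as in Appendix B. Given the noise, the mean of $P^{\rm s}_{ij}$ is $2\sigma^2g_{ij}^2$ times (13). By Lemma 10(2), the expected row or column sum is therefore
$$\frac{dk\sigma^2}{pr^2}(1+O(\delta))=\theta+O(\delta).$$
Lemma 8 bounds its deviation by $O(\kappa\varepsilon)=O(\delta)$. By Lemma 9(1), the corresponding sum of $P^{\rm b}$ is $1-\theta+O(\delta)$. So all row and column sums of $P$ are $1+O(\delta)$.

It remains to bound $W^0-P-F$. Its off-diagonal entries are
$$\Big(\frac{1-\hat\theta_i}{k}\mathbf 1\{j\in N_i\}-P^{\rm b}_{ij}\Big)+g_{ij}\Big(\mathbf 1\{j\in N_i\}-\mathbf 1\{\Theta_{ij}+T_{ij}\le0\}\Big).$$
The first term is supported on $d_{ij}\le C_0h$. It is $O(\delta/k)$, except where $|\Theta_{ij}|\lesssim\delta h^2$, and there it is $O(1/k)$. Each row and column has $O(\delta k)$ such exceptions.

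By Lemma 11(1), the second term vanishes unless $|\Theta_{ij}+T_{ij}|\lesssim(\varepsilon+\zeta^2)h^2$. By (13) and Lemma 8, this happens for $O((\varepsilon+\zeta^2)k)$ entries in each row and column.

All absolute row and column sums are therefore $O(\delta+\kappa\varepsilon+\kappa\zeta^2)=O(\delta)$. By Schur's test, so is the operator norm. Finally, $\|F\|\lesssim\delta$ by Lemma 10(4). The exceptional events have total probability $O(n^{-2})\le1/n$. ∎

## Appendix E. Proof of the main result

This appendix is deterministic. It uses only (P1)–(P3), Lemma 9 and $h\le\delta\le c$.

### E.1 The limiting operator

We can write
$$\mathcal Lu=-ae^{-U}\operatorname{div}(e^U\nabla u),\qquad U:=d\log\frac{1+(d+2)t\rho^{2/d}}{1+t}.$$
Thus $\mathcal L$ is nonnegative and self-adjoint for the weight $e^U/a$, and its kernel consists of the constants. The functions $U,a,1/a$ are bounded in every $C^l$, uniformly over the allowed $s$ and $t$. Standard elliptic estimates for $\mathcal L$ and for $\mathcal H:=\mathcal L^*\mathcal L$ therefore hold with uniform constants. Here the adjoint is taken in $L^2(\rho)$.

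In particular, $\|u\|_{H^l}\asymp\|(1+\mathcal L)^{l/2}u\|$ and $c\le\lambda_1\le\lambda_m\le C$. Unit vectors in $\operatorname{span}\{u_j:\lambda_j\le\lambda_m+1\}$ are bounded in each Sobolev norm.

For $1\le K\le1/h$, let $\mathcal P_K$ be the spectral projection of $\mathcal L$ onto $[0,(Kh)^{-2}]$, and let $V_K$ be its range. The projection is bounded on each $H^l$, and
$$\|u-\mathcal P_Ku\|\lesssim(Kh)^l\|u\|_{H^l},\qquad \|\mathcal P_Ku\|_{H^{l+j}}\lesssim(Kh)^{-j}\|u\|_{H^l}.$$
Hence $\|u\|_{l,h}\asymp\|u\|_{H^l}$ on $V_K$. By (P1) and (P2), every $u\in V_K$ satisfies
$$\|Ru\|_n=(1+O(\delta))\|u\|,\qquad \|LRu-R\mathcal Lu\|_n\lesssim(\delta+K^{-2})\|u\|_{H^2}. \tag{14}$$
These constants do not depend on $K$. For general smooth $u$, (P1) gives $\|Ru\|_n\lesssim\|u\|_{0,h}$.

### E.2 High frequencies

Let $\mathcal E(f):=(nk)^{-1}\sum_{d_{ij}\le c_0h}(f(i)-f(j))^2$. Expanding $\sum_{i,j}P_{ij}(f(i)-f(j))^2$ and using (P3) gives
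$$h^2\langle f,Lf\rangle_n\ge c\,\mathcal E(f)-C\delta\|f\|_n^2. \tag{15}$$
Next, the $j$-th entry of $P^\top R\psi-R\psi$ is $\sum_iP_{ij}(\psi(z_i)-\psi(z_j))+O(\delta|\psi(z_j)|)$. By (P3) and Lemma 9(2),
$$h^2\|L^\top R\psi\|_n\lesssim\delta\|\psi\|_{0,h}+h\|\psi\|_{1,h}. \tag{16}$$

**Lemma 13.** *If $f\perp RV_K$, then $\|f\|_n^2\lesssim K^2\mathcal E(f)$.*

*Proof.* Let $\bar f_\alpha$ be the mean of $f$ over the sample points in $B_\alpha$, and put $\psi:=\sum_\alpha\bar f_\alpha\varphi_\alpha$. Each $B_\alpha$ contains $\asymp k$ sample points. Any two points in intersecting balls are within distance $c_0h$. Jensen's inequality therefore gives
$$\|f-R\psi\|_n^2\lesssim\mathcal E(f),\qquad h^d\sum_{B_\alpha\cap B_{\alpha'}\ne\emptyset}(\bar f_\alpha-\bar f_{\alpha'})^2\lesssim\mathcal E(f).$$
On $B_\alpha$, for $j\ge1$, we have $\nabla^j\psi=\sum_{\alpha'}(\bar f_{\alpha'}-\bar f_\alpha)\nabla^j\varphi_{\alpha'}$. Let $\psi_0$ be $\psi$ minus its mean. Using the Poincaré inequality on $M$, we get
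$$h^j\|\psi_0\|_{H^j}\lesssim\sqrt{\mathcal E(f)},\qquad 1\le j\le2d+2.$$
Since $V_K$ contains the constants, this implies $\|\psi-\mathcal P_K\psi\|_{0,h}\lesssim K\sqrt{\mathcal E(f)}$. By orthogonality,
$$\|f\|_n\le\|f-R\mathcal P_K\psi\|_n\lesssim K\sqrt{\mathcal E(f)}. \qquad ∎$$

### E.3 A discrete regularity estimate

**Lemma 14.** *There is a linear map $\mathcal J:\mathbb R^n\to C^\infty(M)$ with the following properties. For every $f$, put $N:=\|f\|_n+\|Lf\|_n$. Then*
$$\|\mathcal Jf\|_{2,h}\lesssim N,\qquad \|f-R\mathcal Jf\|_n\lesssim\delta N,$$
*and for every smooth $\psi$,*
$$|\langle Lf,R\psi\rangle_n-\langle\mathcal L\mathcal Jf,\psi\rangle|\lesssim\sqrt\delta\,N\|\psi\|_{1,h}. \tag{17}$$

*Proof.* Let $K$ be a constant to be chosen, and suppose that $\delta K^2$ is sufficiently small. Write $f=Ru+f_\perp$ with $u\in V_K$ and $f_\perp\perp RV_K$. By (14), $u$ is unique, depends linearly on $f$, and satisfies $\|u\|\lesssim\|f\|_n$.

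Put $u':=\mathcal Lu$. This function lies in $V_K$, so $f_\perp\perp Ru'$. By (15) and Lemma 13,
$$K^{-2}\|f_\perp\|_n^2\lesssim h^2\langle f_\perp,Lf_\perp\rangle_n=h^2\big\langle f_\perp,\,Lf-(LRu-Ru')\big\rangle_n .$$
With (14), this gives
$$\|f_\perp\|_n\lesssim h^2\big(K^2\|Lf\|_n+\|u\|_{H^2}\big). \tag{18}$$
Next,
$$\|Ru'\|_n^2=\langle Lf,Ru'\rangle_n-\langle f_\perp,L^\top Ru'\rangle_n-\langle LRu-Ru',Ru'\rangle_n .$$
By (16), $\|L^\top Ru'\|_n\lesssim h^{-2}K^{-1}\|u'\|$. Substituting this, (14) and (18), we get
$$\|u'\|\lesssim K\|Lf\|_n+K^{-1}\|u\|_{H^2}.$$
We also have $\|u\|_{H^2}\lesssim\|u'\|+\|u\|$. None of the constants so far depends on $K$. We can therefore fix $K$ large enough to absorb the term $K^{-1}\|u\|_{H^2}$. This yields
$$\|u\|_{H^2}+h^{-2}\|f_\perp\|_n\lesssim N .$$

Now set $K_1:=\delta^{-1/4}\in[K,1/h]$ and $\mathcal Jf:=\mathcal P_{K_1}u$. Since $u-\mathcal Jf\in V_K$,
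$$\|f-R\mathcal Jf\|_n\lesssim h^2N+(K_1h)^2N\lesssim h^2\delta^{-1/2}N .$$
As $h\le\delta$, the first two claims follow. By (16), the same bound gives
$$|\langle L(f-R\mathcal Jf),R\psi\rangle_n|\lesssim\sqrt\delta\,N\|\psi\|_{1,h}.$$
By (14) applied with $K_1$, we have $\|LR\mathcal Jf-R\mathcal L\mathcal Jf\|_n\lesssim\sqrt\delta N$. Applying (P1) to $\mathcal L\mathcal Jf$ and $\psi$ completes the proof of (17). ∎

### E.4 Proof of Theorem 2

**Upper bound on $\hat\lambda_m$.** Let $u$ be a unit vector in $\operatorname{span}(u_0,\dots,u_m)$. By (P1) and (P2), $\|Ru\|_n=1+O(\delta)$ and $\|LRu\|_n\le\lambda_m+C\sqrt\delta$. The min–max principle gives $\hat\lambda_m\le\lambda_m+C\sqrt\delta$.

**Lower bound on $\hat\lambda_m$.** By counting dimensions, choose a unit vector $f\in\operatorname{span}(f_0,\dots,f_m)$ such that $u:=\mathcal Jf$ is orthogonal to $u_0,\dots,u_{m-1}$. Then $N\lesssim1$ and $\|u\|=1+O(\delta)$.

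Put $\psi:=\mathcal L\mathcal H^{-1}u$, with the inverse taken on the orthogonal complement of the constants. Then
$$\langle\mathcal Lu,\psi\rangle=\|u\|^2,\qquad \|\psi\|\le\|u\|/\lambda_m,\qquad \|\psi\|_{1,h}\lesssim\|u\|_{0,h}\lesssim1 .$$
By (17) and (P1),
$$1-C\sqrt\delta\le\langle Lf,R\psi\rangle_n\le\hat\lambda_m\big(\lambda_m^{-1}+C\sqrt\delta\big).$$
Hence $\hat\lambda_m\ge\lambda_m-C\sqrt\delta$.

**Eigenvectors.** Write $\mathcal Jf_m=u+u^\perp$, where $u$ lies in the span specified in the theorem and $u^\perp$ is orthogonal to that span. The Sobolev norms of $u$ are bounded, and $\|\mathcal Jf_m\|_{1,h}\lesssim1$. Therefore $\|u^\perp\|_{0,h}\le\|u^\perp\|+Ch$.

Let $\psi:=(\mathcal H-\lambda_m^2)^{-1}u^\perp$. For indices outside the span, $|\lambda_j^2-\lambda_m^2|\ge c\Gamma$. Elliptic regularity thus gives
$$\|\psi\|_{4,h}\lesssim\Gamma^{-1}(\|u^\perp\|+h).$$
Use (17) with test function $\mathcal L\psi$, then (P1), (P2) and the eigenvalue bound. We get
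$$\begin{aligned}
\|u^\perp\|^2&=\langle\mathcal L\mathcal Jf_m,\mathcal L\psi\rangle-\lambda_m^2\langle\mathcal Jf_m,\psi\rangle\\
&=\langle Lf_m,LR\psi\rangle_n-\hat\lambda_m^2\langle f_m,R\psi\rangle_n+O\big(\sqrt\delta\,\|\psi\|_{4,h}\big).
\end{aligned}$$
The first two terms in the last line cancel, because $L^\top Lf_m=\hat\lambda_m^2f_m$. Hence $\|u^\perp\|\lesssim\sqrt\delta/\Gamma$. Finally,
$$\|f_m-Ru\|_n\lesssim\delta+\|u^\perp\|_{0,h}\lesssim\sqrt\delta/\Gamma. \qquad ∎$$

## Appendix F. Proofs of the remaining results

**Proof of Corollary 3.** The range of $\alpha$ makes $h$, $1/(kh^2)$ and $kh^4$ polynomially small in $n$. Hence $t$ is polynomially small as well. We have $s=\omega_d\sigma^2(n/p)h^{d-2}$, which converges to the stated limit, so (A2) holds for some $A$. The last term in the definition of $\delta$ equals $\sqrt{st}$. Thus $\delta\to0$.

The coefficients of $\mathcal L_{s,t}$ converge uniformly to those of the stated operator. So (P2) holds for that operator after increasing $\delta$ by $o(1)$. Appendix E then applies without change. ∎

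**Proof of Proposition 4.** Let $N_i^0:=\{j\ne i:d_{ij}\le r_i\}$. By Lemmas 9(1) and 11(1), this set differs from $N_i$ in $O((\zeta+\varepsilon)k)$ indices. By Lemmas 7 and 12,
$$\sum_j\big|W_{ij}-g_{ij}\mathbf 1\{j\in N_i^0\}\big|\lesssim1+(\zeta+\varepsilon)k\sqrt{\ell/p}=o(k/\sqrt p).$$
Given the positions and $\eta_i$, the variables $\sqrt p\,g_{ij}$ for $j\in N_i^0$ are i.i.d. centered Gaussians with variance $1+o(1)$. The empirical law of $(\sqrt p\,W_{ij})_{j\in N_i}$ therefore converges to $\mathcal N(0,1)$ in the 1-Wasserstein distance, in probability. Both claims follow. ∎

**Proof of Proposition 5.** The assumptions imply $kh^4\to\infty$, and hence $k\gtrsim n^{4/(d+4)}$. They also imply that $\varepsilon,\zeta$ and $k\ell/p$ tend to zero. So Lemmas 8–10 apply, and they give $|\nu_j|=o(h^2)$ and $|T_{ij}|=o(h^2)$ uniformly.

By (4) and Lemma 9(1), $N_i$ contains $S:=\{j\ne i:d_{ij}\le r_i/2\}$ and is contained in $\{j:d_{ij}\le2r_i\}$. In particular, $\|H\|\le1/2$.

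Let $\mathbf m(v)$ list the monomials of degree at most two in $v/h$. By Lemma 8,
$$Q:=k^{-1}\sum_{j\in S}\mathbf m(v_j)\mathbf m(v_j)^\top\succeq cI .$$
Define $w'_j:=k^{-1}\mathbf m(v_j)^\top Q^{-1}\mathbf m(0)$ on $S$, and zero elsewhere. These weights are $O(1/k)$ and reproduce the value at zero of every quadratic polynomial. So they sum to one, and $|Y^\top w'|=o(h^2)$.

The bracket in (3) is at least $-2\sum_{j\in N_i}g_{ij}^2$ for every $w$. Comparing the objective at the minimizer with its value at $w'$ gives, uniformly in $i$,
$$|Y^\top w|^2\le o(h^4)+C\sigma^2\Big(\frac1k+\frac{k\ell}{p}\Big)=o(h^4).$$
Thus $L$ maps each of the $D$ coordinate vectors of $(y_i)_{i\le n}$ to a vector of norm $o(1)$. Also $L\mathbf 1=0$. Since $M$ affinely spans $\mathbb R^D$, the Gram matrix of these $D+1$ vectors converges to a positive definite matrix. This proves the uniform bound, and the min–max principle gives $\hat\lambda_D\to0$. ∎
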